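# A SHORT PROOF OF THE FINITE ELEMENT ERROR ESTIMATE FOR DIRECTIONALLY SPARSE PARABOLIC CONTROL IN TWO DIMENSIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal control of the heat equation by $L^2(I)$-valued measures is considered on a convex polygon, with homogeneous Dirichlet conditions and a desired state in $L^2(I,L^\infty)$. For the dG(0)cG(1) discretization on quasi-uniform meshes that resolve the control set, Kunisch, Pieper, and Vexler proved that the optimal states converge on the observation domain with order $|\ln h|^2(k^{1/2}+h)$. A short proof of this theorem is given, with $|\ln h|^{3/2}$ in place of $|\ln h|^2$. It uses only the $L^2$ theory of the heat equation and four textbook finite element inequalities. The necessary pointwise error estimate is derived by commuting the continuous and the discrete heat operator with affine functions.

**Key words.** optimal control, sparsity, finite elements, pointwise error estimates, weighted norms

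**AMS subject classifications.** 49M25, 65M15, 65M60

## 1. Introduction.

We are concerned with the numerical approximation of the minimizers of

$$\tfrac12\|y-y_d\|^2_{L^2(I\times\Omega_o)}+\alpha\|u\|_{\mathcal M(\Omega_c,L^2(I))},\tag{1.1a}$$

where the state $y$ and the vector measure $u$ are coupled by

$$\partial_ty-\Delta y=u\ \text{ in } I\times\Omega,\qquad y=0\ \text{ on } I\times\partial\Omega,\qquad y(0)=y_0.\tag{1.1b}$$

Throughout, $I=(0,T)$, $\alpha>0$, and $\Omega\subset\mathbb R^2$ is a bounded convex polygon. The observation set $\Omega_o\subseteq\Omega$ is open. The control set $\Omega_c\subseteq\Omega$ is relatively closed and may extend to the boundary. The data satisfy $y_0\in L^2(\Omega)$ and $y_d\in L^2(I,L^\infty(\Omega_o))$. The cost term favors sources with fixed locations and time dependent intensities.

Problem (1.1) was introduced by Kunisch, Pieper, and Vexler [9]. They discretize it with piecewise constants in time and with linear elements on quasi-uniform meshes that resolve $\Omega_c$. Their main result [9, Theorem 3.20] is the estimate

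$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le C\gamma^{-1/2}|\ln h|^2\,(k^{1/2}+h)\tag{1.2}$$

for the optimal states. The time step $k$ and the mesh size $h$ are unrelated, and $\gamma$ is the width of a boundary layer in which the optimal control vanishes.

Directional sparsity goes back to [8]. Related problems in measure spaces are analyzed in [3, 19]; see also the thesis [18]. The hard part of (1.2) is an error estimate for the adjoint equation that is pointwise in space. In [9] it is deduced from the global and interior best approximation theorems of Leykekhman and Vexler [10], combined with maximal $L^q$ regularity for $q=|\ln h|$. Such theorems were later proved for moving points in [13]. An approach through discrete maximal regularity in Banach spaces, which also covers three dimensions, is developed in [11, 12].

Our contribution is a proof of (1.2) that needs neither best approximation theorems nor $L^q$ regularity. It rests on one observation. The usual weight $\sigma^2=|x-\xi|^2+h^2$ is the sum of the squares of three affine functions, and for affine $\lambda$ we have

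$$(\partial_t-\Delta)(\lambda z)=\lambda(\partial_t-\Delta)z-2\nabla\lambda\cdot\nabla z.\tag{1.3}$$

A weighted estimate for $z$ therefore follows from the *unweighted* $L^2$ estimate for $\lambda z$. The same is true for the discrete equation if $\lambda z$ is replaced by its nodal interpolant. This yields a single pointwise estimate, valid at every point of $\Omega$, and then (1.2) with the exponent $3/2$ on the logarithm. For $y_0\in H^1_0(\Omega)$ the same computation gives the estimate for the optimal values in [9, Theorem 3.19].

Several ingredients are borrowed. Weighted norms were brought into finite element analysis by Natterer [15] and Nitsche [16], and multiplication by coordinate functions is a classical way to obtain weighted elliptic regularity; cf. [4, section 3.3]. Superapproximation is due to [17], and our mesh dependent norm is in the spirit of [1]. The duality argument with a discrete point source, and the first bound in Lemma 3.5, are found in [10, 13], which build on [20]. The final comparison of the two optimization problems adapts arguments from [3, 9, 19] and from state constrained control [5].

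Section 2 contains the optimality conditions. In section 3 we introduce the scheme, prove the pointwise estimate in Theorem 3.6, and obtain the main result in Theorem 3.9. A comparison with the earlier proof closes that section. A standard estimate for the initial datum is proved in Appendix A.

## 2. Analysis.

We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(I\times\Omega)$. A subscript, as in $\|\cdot\|_I$ or $\|\cdot\|_\Omega$, indicates the $L^2$ space over another set. We put $d(x)=\operatorname{dist}(x,\partial\Omega)$ and extend $y_d$ by zero. Constants $c$ depend only on $\Omega$, $T$, and the regularity of the spatial meshes. Constants $C$ may also depend on $\alpha$, $\|y_0\|_\Omega$, and $\|y_d\|_{L^2(I,L^\infty(\Omega_o))}$.

### 2.1. State equation.

We recall the $L^2$ theory of the heat equation on convex domains [6, 7]. For $f\in L^2(I\times\Omega)$ the problem $-\partial_tw-\Delta w=f$, $w(T)=0$, has a unique solution $w=S^*f$ in

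$$W=L^2(I,H^2(\Omega)\cap H^1_0(\Omega))\cap H^1(I,L^2(\Omega))\hookrightarrow\mathcal C(\bar I,H^1_0(\Omega)),$$

and

$$\|\partial_tw\|+\|w\|_{L^2(I,H^2(\Omega))}+\|\nabla w(0)\|_\Omega\le c\|f\|,\tag{2.1}$$

$$\|\nabla w\|^2+\tfrac12\|w(0)\|_\Omega^2=(f,w).\tag{2.2}$$

After reversing time, the same holds for the forward problem with zero initial value. Since $H^2(\Omega)\hookrightarrow\mathcal C^{1/2}(\bar\Omega)$, the map $x\mapsto w(x)=w(\cdot,x)\in L^2(I)$ is continuous, with

$$\|w(x)\|_I\le c\,d(x)^{1/2}\|f\|.\tag{2.3}$$

Let $\mathcal M=\mathcal M(\Omega_c,L^2(I))$ be the space of $L^2(I)$-valued Borel measures $u$ on $\Omega_c$ whose total variation measure $|u|$ is finite, normed by $\|u\|_{\mathcal M}=|u|(\Omega_c)$. The pairing with a bounded continuous $L^2(I)$-valued function satisfies $|\langle u,\varphi\rangle|\le\int\|\varphi(x)\|_I\,\mathrm d|u|$. The state $y=S(y_0,u)\in L^2(I\times\Omega)$ is defined by transposition:

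$$(y,f)=\langle u,w\rangle+(y_0,w(0))_\Omega\qquad\text{for all } f\in L^2(I\times\Omega),\ w=S^*f.\tag{2.4}$$

This is the very weak solution used in [9].

### 2.2. Optimality system.

Problem (1.1) now reads

$$\min_{u\in\mathcal M}\ j(u)=\tfrac12\|S(y_0,u)-y_d\|^2_{I\times\Omega_o}+\alpha\|u\|_{\mathcal M}.\tag{$\mathcal P$}$$

Minimizers exist by the direct method. Let $\bar u$ be any one of them, and set

$$\bar y=S(y_0,\bar u),\qquad\bar r=\chi_{\Omega_o}(\bar y-y_d),\qquad\bar p=S^*\bar r,$$

where $\chi_{\Omega_o}$ is the indicator function of $\Omega_o$. The following conditions are known from [9]. We include a direct proof.

**PROPOSITION 2.1.** *We have $\|\bar r\|+\|\bar u\|_{\mathcal M}\le C$ and*

$$\|\bar p(x)\|_I\le\alpha\ \text{ for all } x\in\Omega_c,\qquad\langle\bar u,\bar p\rangle=-\alpha\|\bar u\|_{\mathcal M}.\tag{2.5}$$

*Proof.* The bound follows from $j(\bar u)\le j(0)\le C$. For $x\in\Omega_c$, $v\in L^2(I)$, and $\tau>0$, minimality and (2.4) give

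$$0\le j(\bar u+\tau v\delta_x)-j(\bar u)\le\tau\big((v,\bar p(x))_I+\alpha\|v\|_I\big)+O(\tau^2).$$

Taking $v=-\bar p(x)$ proves the inequality in (2.5). The equality says that the derivative of $\tau\mapsto j(\tau\bar u)$ vanishes at $\tau=1$. ∎

By (2.3) we can fix $0<\gamma\le\operatorname{diam}\Omega$, depending only on the data, such that

$$\|\bar p(x)\|_I\le\alpha/2\qquad\text{whenever } d(x)\le\gamma.\tag{2.6}$$

This is how the constant $\gamma$ in (1.2) is chosen in [9]. Since (2.5) implies $\int(\alpha-\|\bar p(x)\|_I)\,\mathrm d|\bar u|=0$ with a nonnegative integrand, the measure $|\bar u|$ is concentrated on $\{d>\gamma\}$.

## 3. Discretization and numerical analysis.

### 3.1. Discretization.

We use a shape regular, quasi-uniform family of triangulations of $\Omega$ with maximal cell diameter $h$, and put $\ell=1+|\ln h|$. We assume that $\Omega_c$ is the intersection of $\Omega$ with a union of closed cells, edges, and vertices of the mesh. By the mesh regularity, every interior node $x$ satisfies $d(x)\ge h/c$.

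Let $V_h\subset H^1_0(\Omega)$ be the space of linear finite elements, $i_h$ the nodal interpolation, and $R_h$ the Ritz projection. The discrete Laplacian $\Delta_h\colon V_h\to V_h$ is given by $(-\Delta_h\psi,\varphi)_\Omega=(\nabla\psi,\nabla\varphi)_\Omega$ for all $\varphi\in V_h$. From finite element theory we take the interpolation, inverse, Aubin–Nitsche, and discrete Sobolev inequalities [2, sections 4.4, 4.5, 5.4, 4.9]. For cells $K$ and for $\phi\in H^2(K)$, $\varphi\in V_h$, $\eta\in H^1_0(\Omega)$, they state that

$$\|\phi-i_h\phi\|_K+h\|\nabla(\phi-i_h\phi)\|_K+h\|\phi-i_h\phi\|_{L^\infty(K)}\le ch^2\|\nabla^2\phi\|_K,\tag{3.1}$$

$$\|\nabla\varphi\|_K+\|\varphi\|_{L^\infty(K)}\le ch^{-1}\|\varphi\|_K,\tag{3.2}$$

$$\|\eta-R_h\eta\|_\Omega\le ch\|\nabla(\eta-R_h\eta)\|_\Omega,\tag{3.3}$$

$$\|\varphi\|_{L^\infty(\Omega)}\le c\ell^{1/2}\|\nabla\varphi\|_\Omega.\tag{3.4}$$

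The time grid $0=t_0<\dots<t_M=T$ is arbitrary, with $I_m=(t_{m-1},t_m]$, $k_m=t_m-t_{m-1}$, and $k=\max_mk_m$. Let $X_{kh}$ consist of the functions $g$ that take a constant value $g_m\in V_h$ on each $I_m$. For $g\in X_{kh}$ and $\eta\in L^2(I,H^1_0(\Omega))$ we set $g_0=0$ and

$$D_kg|_{I_m}=\frac{g_m-g_{m-1}}{k_m},\qquad B(g,\eta)=(D_kg,\eta)+(\nabla g,\nabla\eta),\qquad\|\eta\|_h=\|\eta\|+h\|\nabla\eta\|.$$

On $X_{kh}\times X_{kh}$ this is the usual dG(0)cG(1) form. The discrete state $y_{kh}=S_{kh}(y_0,u)\in X_{kh}$ and the discrete adjoint $w_{kh}=S^*_{kh}f\in X_{kh}$ solve

$$B(y_{kh},\varphi)=\langle u,\varphi\rangle+(y_0,\varphi_1)_\Omega,\qquad B(\varphi,w_{kh})=(f,\varphi)\qquad\text{for all }\varphi\in X_{kh}.\tag{3.5}$$

In particular,

$$(S_{kh}(0,u),f)=\langle u,S^*_{kh}f\rangle.\tag{3.6}$$

We need two unweighted energy estimates.

**LEMMA 3.1.** (a) *We have $\|\nabla S_{kh}(y_0,u)\|\le c\,(\ell^{1/2}\|u\|_{\mathcal M}+\|y_0\|_\Omega)$.*

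(b) *If $g\in X_{kh}$ satisfies $|B(g,\varphi)|\le N\|\varphi\|$ for all $\varphi\in X_{kh}$, then*

$$\|D_kg\|\le N\qquad\text{and}\qquad|B(g,\eta)|\le cN\|\eta\|_h\quad\text{for all }\eta\in L^2(I,H^1_0(\Omega)).$$

*Proof.* (a) The identity $2(a-b)a=a^2-b^2+(a-b)^2$ gives $(D_kg,g)\ge\frac12\|g_1\|^2_\Omega$ for $g\in X_{kh}$. Testing (3.5) with $y_{kh}$ therefore yields $\|\nabla y_{kh}\|^2\le\langle u,y_{kh}\rangle+\frac12\|y_0\|_\Omega^2$. By (3.4), $\langle u,y_{kh}\rangle\le c\ell^{1/2}\|u\|_{\mathcal M}\|\nabla y_{kh}\|$, and the claim follows.

(b) We have $B(g,\eta)=(D_kg,\eta)-(\Delta_hg,R_h\eta)$, so the hypothesis means $\|D_kg-\Delta_hg\|\le N$. The identity used in (a) shows that $-(D_kg,\Delta_hg)=(\nabla D_kg,\nabla g)\ge0$. Hence $\|D_kg\|^2+\|\Delta_hg\|^2\le N^2$. Finally, $\|R_h\eta\|\le c\|\eta\|_h$ by (3.3). ∎

Let $\mathcal N_c$ be the set of nodes in $\Omega_c$. Let $U_{kh}$ be the space of measures $\sum_{x\in\mathcal N_c}v_x\delta_x$ whose coefficients $v_x$ are constant on each $I_m$. The discrete problem of [9] is

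$$\min_{u\in U_{kh}}\ j_{kh}(u)=\tfrac12\|S_{kh}(y_0,u)-y_d\|^2_{I\times\Omega_o}+\alpha\|u\|_{\mathcal M}.\tag{$\mathcal P_{kh}$}$$

Let $\bar u_{kh}$ be any minimizer, and set

$$\bar y_{kh}=S_{kh}(y_0,\bar u_{kh}),\qquad\bar r_{kh}=\chi_{\Omega_o}(\bar y_{kh}-y_d),\qquad\bar p_{kh}=S^*_{kh}\bar r_{kh}.$$

**PROPOSITION 3.2.** *We have $\|\bar r_{kh}\|+\|\bar u_{kh}\|_{\mathcal M}\le C$ and*

$$\|\bar p_{kh}(x)\|_I\le\alpha\ \text{ for all } x\in\Omega_c,\qquad\langle\bar u_{kh},\bar p_{kh}\rangle=-\alpha\|\bar u_{kh}\|_{\mathcal M}.\tag{3.7}$$

*Proof.* Lemma 3.1(a) gives $j_{kh}(0)\le C$. With (3.6), the proof of Proposition 2.1 then yields the bound, the equality, and the inequality for $x\in\mathcal N_c$. For any other $x\in\Omega_c$, the value $\bar p_{kh}(x)$ is a convex combination of values at nodes in $\mathcal N_c\cup\partial\Omega$. ∎

### 3.2. Weighted regularity.

Fix $\xi\in\Omega$. No constant below depends on this point. Define

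$$\Lambda=\{x_1-\xi_1,\ x_2-\xi_2,\ h\},\qquad\sigma=\Big(\sum_{\lambda\in\Lambda}\lambda^2\Big)^{1/2}=\big(|x-\xi|^2+h^2\big)^{1/2}.$$

Since $\sigma\ge h$ and $|\nabla\sigma|\le1$, the weight varies by at most a factor of two on each cell. Polar coordinates give $\|\sigma^{-1}\|_\Omega\le c\ell^{1/2}$. From (3.3) and (3.4) we obtain a known Hardy type inequality (cf. [14, section 4.2]): for $\eta\in H^1_0(\Omega)$,

$$\|\sigma^{-1}\eta\|_\Omega\le h^{-1}\|\eta-R_h\eta\|_\Omega+c\ell^{1/2}\|R_h\eta\|_{L^\infty(\Omega)}\le c\ell\|\nabla\eta\|_\Omega.\tag{3.8}$$

The right-hand side of (2.2) is thus at most $c\ell\|\sigma f\|\|\nabla w\|$, so that

$$\|\nabla w\|+\|w(0)\|_\Omega\le c\ell\|\sigma f\|\qquad\text{for } w=S^*f.\tag{3.9}$$

**LEMMA 3.3.** *For $u\in\mathcal M$, the states $y=S(y_0,u)$ and $y_{kh}=S_{kh}(y_0,u)$ satisfy*

$$\|\sigma^{-1}y\|+\|\sigma^{-1}y_{kh}\|\le c\ell^{3/2}\big(\|u\|_{\mathcal M}+\|y_0\|_\Omega\big).$$

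*Proof.* For $y_{kh}$, combine (3.8) with Lemma 3.1(a). For $y$, let $w=S^*f$ and split $w=i_hw+(w-i_hw)$. Using (3.1) and (3.4), and then (3.9), (2.1), and $h\le\sigma$, we get

$$\|w\|_{L^2(I,L^\infty(\Omega))}\le c\ell^{1/2}\big(\|\nabla w\|+h\|\nabla^2w\|\big)\le c\ell^{3/2}\|\sigma f\|.$$

Insert this and (3.9) into (2.4), and take $f=\sigma^{-2}y$. ∎

**LEMMA 3.4.** *For $f\in L^2(I\times\Omega)$ and $w=S^*f$,*

$$\|\sigma^{-1}\partial_tw\|\le c\ell\|\sigma^{-1}f\|,\qquad\|\sigma^{-1}\nabla^2w\|\le c\ell\big(\|\sigma^{-1}f\|+d(\xi)^{-1}\|f\|\big).$$

*Proof.* Write $L=\partial_t-\Delta$. Given $F\in L^2(I\times\Omega)$, let $z\in W$ solve $Lz=F$, $z(0)=0$. The forward version of (3.9) gives $\|\nabla z\|\le c\ell\|\sigma F\|$. By (1.3), also $\|L(\lambda z)\|\le c\ell\|\sigma F\|$ for $\lambda\in\Lambda$. Applying (2.1) to the three functions $\lambda z$ and using the product rule, we find

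$$\|\sigma\partial_tz\|+\|\sigma\nabla^2z\|+\|\nabla z\|\le c\ell\|\sigma F\|.\tag{3.10}$$

Both claims follow from (3.10) by duality. First,

$$(\partial_tw,F)+(f,\partial_tz)=-(\partial_tw,\Delta z)-(\Delta w,\partial_tz)=\big[(\nabla w,\nabla z)_\Omega\big]_0^T=0.$$

Hence $|(\partial_tw,F)|\le c\ell\|\sigma^{-1}f\|\|\sigma F\|$ for all $F$, which is the first claim.

For the second, let $\rho=d(\xi)$ and let $G$ be the open disc of radius $\rho$ about $\xi$. Choose $\omega\in\mathcal C_c^\infty(G)$ with $0\le\omega\le1$, with $\omega=1$ for $|x-\xi|\le\rho/2$, and with $|\nabla^n\omega|\le c\rho^{-n}$ for $n=1,2$. The function $\zeta=\omega z$ satisfies

$$(\partial_{ij}w,L\zeta)=(f,\partial_{ij}\zeta).$$

Indeed, if $\zeta$ is mollified in space, both sides equal $(w,L\partial_{ij}\zeta)$, and the mollifications converge to $\zeta$ in $W$. Consequently,

$$(\omega\partial_{ij}w,F)=\big(f,\partial_{ij}(\omega z)\big)+\big(\partial_{ij}w,\,2\nabla\omega\cdot\nabla z+z\Delta\omega\big).$$

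The disc $G$ lies within distance $2\rho$ of a supporting line of $\Omega$, beyond which the zero extension of $z$ vanishes. Poincaré's inequality in a strip gives $\|z\|_{I\times G}\le2\rho\|\nabla z\|$. With (2.1) and (3.10) we obtain

$$|(\omega\partial_{ij}w,F)|\le\|\sigma^{-1}f\|\|\sigma\nabla^2z\|+c\rho^{-1}\|f\|\|\nabla z\|\le c\ell\big(\|\sigma^{-1}f\|+\rho^{-1}\|f\|\big)\|\sigma F\|.$$

This bounds $\|\sigma^{-1}\omega\nabla^2w\|$ as required. Where $\omega\ne1$ we have $\sigma\ge\rho/2$, so $\|\sigma^{-1}(1-\omega)\nabla^2w\|\le c\rho^{-1}\|f\|$ by (2.1). ∎

### 3.3. Error analysis for the state and the adjoint state.

We now apply the argument behind (3.10) to the discrete equation with a point source.

**LEMMA 3.5.** *Let $\|v\|_I=1$, and let $g\in X_{kh}$ solve $B(g,\varphi)=(v,\varphi(\xi))_I$ for all $\varphi\in X_{kh}$. Then, for all $\eta\in L^2(I,H^1_0(\Omega))$,*

$$\|\sigma D_kg\|\le c\ell^{1/2},\qquad|B(g,\eta)|\le c\ell^{1/2}\big(\|\sigma^{-1}\eta\|+h\|\sigma^{-1}\nabla\eta\|\big).$$

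*Proof.* By (3.2), $|B(g,\varphi)|\le ch^{-1}\|\varphi\|$ on $X_{kh}$. Lemma 3.1(b), together with part (a) for the source $v\delta_\xi$, gives

$$h\|D_kg\|+\|\nabla g\|\le c\ell^{1/2}.\tag{3.11}$$

Fix $\lambda\in\Lambda$, and write $\varphi^\lambda=i_h(\lambda\varphi)\in X_{kh}$ for $\varphi\in X_{kh}$. This operation commutes with $D_k$. On each cell $|\nabla^2(\lambda\varphi)|\le2|\nabla\varphi|$, so (3.1) and (3.2) imply

$$\|\lambda\varphi-\varphi^\lambda\|_h\le ch^2\|\nabla\varphi\|\le ch\|\varphi\|.\tag{3.12}$$

One integration by parts gives the discrete counterpart of (1.3),

$$B(g,\lambda\eta)-B(g^\lambda,\eta)=\big(\lambda D_kg-(D_kg)^\lambda,\eta\big)+\big(\nabla(\lambda g-g^\lambda),\nabla\eta\big)+2(\nabla\lambda\cdot\nabla g,\eta).$$

By (3.12) and (3.11), therefore,

$$|B(g,\lambda\eta)-B(g^\lambda,\eta)|\le c\big(h\|D_kg\|+\|\nabla g\|\big)\|\eta\|_h\le c\ell^{1/2}\|\eta\|_h.\tag{3.13}$$

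For $\varphi\in X_{kh}$ the equation for $g$ yields

$$B(g,\lambda\varphi)=(v,\varphi^\lambda(\xi))_I+B(g,\lambda\varphi-\varphi^\lambda).$$

Since $|\lambda|\le h$ on a cell containing $\xi$, the first term is bounded by $c\|\varphi\|$, by (3.2). The second is bounded by $c\ell^{1/2}\|\varphi\|$, by (3.11) and (3.12). As $\|\varphi\|_h\le c\|\varphi\|$, (3.13) shows that $|B(g^\lambda,\varphi)|\le c\ell^{1/2}\|\varphi\|$.

Thus Lemma 3.1(b) applies to $g^\lambda$ with $N=c\ell^{1/2}$. Transferring its two conclusions back to $g$ by (3.11)–(3.13), we get

$$\|\lambda D_kg\|\le c\ell^{1/2},\qquad|B(g,\lambda\eta)|\le c\ell^{1/2}\|\eta\|_h.$$

Summing the squares of the first bound over $\Lambda$ proves the first claim. For the second, write $\eta=\sum_{\lambda\in\Lambda}\lambda\,(\lambda\sigma^{-2}\eta)$ and use $|\lambda\sigma^{-2}|+h|\nabla(\lambda\sigma^{-2})|\le4\sigma^{-1}$. ∎

**THEOREM 3.6.** *Let $f\in L^2(I\times\Omega)$, $w=S^*f$, and $w_{kh}=S^*_{kh}f$. For every $\xi\in\Omega$, with $\sigma$ the weight centered at $\xi$,*

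$$\|(w-w_{kh})(\xi)\|_I\le c\ell^{3/2}\Big((k+h^2)\|\sigma^{-1}f\|+\frac{h^2}{d(\xi)}\|f\|\Big).$$

*Proof.* Put $E=k\|\sigma^{-1}\partial_tw\|+h^2\|\sigma^{-1}\nabla^2w\|$. By Lemma 3.4 it suffices to bound the error by $c\ell^{1/2}E$.

Let $\pi_k$ denote averaging over each $I_m$, and let $i_kw|_{I_m}=w(t_{m-1})$. For almost every $x$, both $(w-\pi_kw)(x)$ and $(w-i_kw)(x)$ have $L^2(I)$ norm at most $k\|\partial_tw(x)\|_I$. Take $v$ and $g$ as in Lemma 3.5. Summation by parts in time, with $w(T)=0$, gives

$$(v,w_{kh}(\xi))_I=(f,g)=(D_kg,i_kw)+(\nabla g,\nabla w).\tag{3.14}$$

Since $g$ and $D_kg$ are piecewise constant in time, we also have $(v,\pi_ki_hw(\xi))_I=B(g,\pi_ki_hw)=B(g,i_hw)$. We subtract, and apply Lemma 3.5 and, cell by cell, (3.1):

$$\big(v,(w_{kh}-\pi_ki_hw)(\xi)\big)_I=(D_kg,i_kw-w)+B(g,w-i_hw)\le c\ell^{1/2}E.$$

As $v$ was arbitrary, $\|(w_{kh}-\pi_ki_hw)(\xi)\|_I\le c\ell^{1/2}E$.

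It remains to estimate $w-\pi_ki_hw=(w-i_hw)+(1-\pi_k)i_hw$ at $\xi$. On a cell $K$ containing $\xi$ we have $\sigma\le2h$, so (3.1) and (3.2) give

$$\begin{aligned}\|(w-\pi_ki_hw)(\xi)\|_I&\le ch\|\nabla^2w\|_{I\times K}+ch^{-1}\|(1-\pi_k)i_hw\|_{I\times K}\\&\le ch^{-1}\big(k\|\partial_tw\|_{I\times K}+h^2\|\nabla^2w\|_{I\times K}\big)\le cE.\qquad∎\end{aligned}$$

The error caused by the initial datum involves no weights. It is estimated in Appendix A.

**LEMMA 3.7.** *The error $e_0=S(y_0,0)-S_{kh}(y_0,0)$ satisfies $\|e_0\|\le c(k^{1/2}+h)\|y_0\|_\Omega$. If $y_0\in H^1_0(\Omega)$, then $\|e_0\|\le c(k+h^2)\|\nabla y_0\|_\Omega$.*

The next statement is not needed for the main theorem. Together with Lemma 3.7, it recovers the estimates for the state equation in [9, Theorem 3.15].

**COROLLARY 3.8.** *For $u\in\mathcal M$, the error $e=S(0,u)-S_{kh}(0,u)$ satisfies $\|e\|\le c\ell^{3/2}(k^{1/2}+h)\|u\|_{\mathcal M}$. If $d\ge\rho>0$ on $\operatorname{supp}u$, then $\|e\|_{L^2(I,L^1(\Omega))}\le c\rho^{-1}\ell^2(k+h^2)\|u\|_{\mathcal M}$.*

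*Proof.* Let $\|u\|_{\mathcal M}=1$. We have $(e,f)=\langle u,w-w_{kh}\rangle$, so the second claim follows from Theorem 3.6 and $\|\sigma^{-1}f\|\le c\ell^{1/2}\|f\|_{L^2(I,L^\infty(\Omega))}$. For the first, take $f=e$ and write $w-w_{kh}=(w-i_hw)+i_h(w-w_{kh})$. Then (3.1), Theorem 3.6 at the interior nodes, and Lemma 3.3 give $\|e\|^2\le c\ell^3(k+h^2)+c\ell^{3/2}h\|e\|$. ∎

### 3.4. Error analysis for the optimal solutions.

**THEOREM 3.9.** *Let $\Omega\subset\mathbb R^2$ be a convex polygon, $y_0\in L^2(\Omega)$, and $y_d\in L^2(I,L^\infty(\Omega_o))$. Let the meshes be as in section 3.1, and let $\gamma$ be as in (2.6). For any solutions $\bar u$ of $(\mathcal P)$ and $\bar u_{kh}$ of $(\mathcal P_{kh})$,*

$$\|\bar y-\bar y_{kh}\|_{L^2(I\times\Omega_o)}\le C\gamma^{-1/2}\ell^{3/2}(k^{1/2}+h).\tag{3.15}$$

*If in addition $y_0\in H^1_0(\Omega)$, then*

$$|j(\bar u)-j_{kh}(\bar u_{kh})|\le C\big(\gamma^{-1}\ell^3+\|\nabla y_0\|_\Omega\big)(k+h^2).\tag{3.16}$$

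*Proof.* Put $\varepsilon=\gamma^{-1}\ell^3(k+h^2)$, $\hat p=S^*\bar r_{kh}$, and $\hat p_{kh}=S^*_{kh}\bar r$. Propositions 2.1 and 3.2, Lemma 3.3, and the bound $\|\sigma^{-1}y_d\|\le C\ell^{1/2}$ show that

$$\|\sigma^{-1}\bar r\|+\|\sigma^{-1}\bar r_{kh}\|\le C\ell^{3/2}$$

for every center of the weight. By Theorem 3.6, for all $x\in\Omega$,

$$\|(\hat p-\bar p_{kh})(x)\|_I+\|(\bar p-\hat p_{kh})(x)\|_I\le C\ell^3(k+h^2)+C\ell^{3/2}\frac{h^2}{d(x)}.\tag{3.17}$$

If $x\in\Omega_c$ and $d(x)>\gamma$, then (2.5), (3.7), and (3.17) bound both $\|\hat p(x)\|_I$ and $\|\hat p_{kh}(x)\|_I$ by $\alpha+C\varepsilon$. If $x\in\mathcal N_c$ and $d(x)\le\gamma$, we use (2.6), (3.17) with $d(x)\ge h/c$, and Young's inequality:

$$\|\hat p_{kh}(x)\|_I\le\tfrac\alpha2+C\ell^3(k+h^2)+C\ell^{3/2}h\le\alpha+C\varepsilon.$$

The measures $|\bar u|$ and $|\bar u_{kh}|$ have mass at most $C$ and are concentrated on $\{d>\gamma\}$ and $\mathcal N_c$, respectively. Hence

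$$\langle\bar u,\hat p\rangle+\alpha\|\bar u\|_{\mathcal M}\ge-C\varepsilon,\qquad\langle\bar u_{kh},\hat p_{kh}\rangle+\alpha\|\bar u_{kh}\|_{\mathcal M}\ge-C\varepsilon.\tag{3.18}$$

Let $e=\bar r-\bar r_{kh}=\chi_{\Omega_o}(\bar y-\bar y_{kh})$. Expanding the square and using (2.4) and (3.6), we obtain

$$\tfrac12\|\bar r_{kh}\|^2-\tfrac12\|\bar r\|^2=\tfrac12\|e\|^2+(\bar r,\bar y_{kh}-\bar y)=\tfrac12\|e\|^2-(\bar r,e_0)+\langle\bar u_{kh},\hat p_{kh}\rangle-\langle\bar u,\bar p\rangle.$$

Add $\alpha\|\bar u_{kh}\|_{\mathcal M}-\alpha\|\bar u\|_{\mathcal M}$, and apply (3.18) and the equality in (2.5). This gives the first of the inequalities

$$\begin{aligned}j_{kh}(\bar u_{kh})-j(\bar u)&\ge\tfrac12\|e\|^2-(\bar r,e_0)-C\varepsilon,\\ j(\bar u)-j_{kh}(\bar u_{kh})&\ge\tfrac12\|e\|^2+(\bar r_{kh},e_0)-C\varepsilon.\end{aligned}\tag{3.19}$$

The second follows by exchanging the roles of the two problems, with (3.7) in place of (2.5).

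Their sum is $\|e\|^2\le(e,e_0)+C\varepsilon$, so $\|e\|^2\le\|e_0\|^2+C\varepsilon$. Taken separately, they give $|j(\bar u)-j_{kh}(\bar u_{kh})|\le C(\|e_0\|+\varepsilon)$. Lemma 3.7 now yields (3.15) and (3.16). ∎

### 3.5. Comparison.

For $h\le1/2$ we have $\ell\le3|\ln h|$. Thus Theorem 3.9 contains Theorems 3.19 and 3.20 of [9], with the logarithmic exponents $4$ and $2$ lowered to $3$ and $3/2$. The proofs in [9] use $y_0\in H^1_0(\Omega)$ for both results, whereas (3.15) needs only $y_0\in L^2(\Omega)$.

The earlier proof has three layers, each of which is shortened here.

1. *Discrete stability.* The global best approximation theorem of [10, 13] uses a smoothed delta function, weighted and $L^1$ bounds for its $L^2$ projection, an estimate from [20] for the jumps of normal derivatives, and coupled weighted energy estimates. A further localization argument gives the interior theorem. Lemma 3.5 and the duality identity (3.14) take the place of both.
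2. *Regularity.* To turn these theorems into rates, [9] uses Clément interpolation, interior maximal $L^q$ regularity, and $L^q$ bounds for the state, with constants tracked as $q\to\infty$. Here Lemmas 3.3 and 3.4 suffice, and they need no regularity theory beyond (2.1) and (2.2).
3. *Optimization.* In [9] the error of the state equation is first estimated in two norms, and the optimal values and states are then treated separately. Here both estimates follow from (3.19), and no error estimate for states with measure data is required.

We do not reprove the best approximation theorems themselves. Like (1.2), our result is restricted to two space dimensions and to the lowest order scheme.

## Appendix A. Estimate for the initial datum.

*Proof of Lemma 3.7.* Let $g=S_{kh}(y_0,0)$. In this proof only, $g_0$ denotes the $L^2$ projection of $y_0$ onto $V_h$. On $I_m$ we set $\dot g=(g_m-g_{m-1})/k_m$ and $\kappa=k_m$. Then (3.5) reads $\dot g=\Delta_hg$.

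For $w=S^*f$, summation by parts as in (3.14) gives

$$(f,g)=(\dot g,i_kw)+(g_0,w(0))_\Omega-(\Delta_hg,R_hw).$$

Subtracting (2.4) and using $g_0-y_0\perp V_h$, we find

$$-(f,e_0)=(\dot g,i_kw-w)+(\dot g,w-R_hw)+\big(g_0-y_0,\,w(0)-R_hw(0)\big)_\Omega.$$

By (2.1), (3.1), and (3.3), it follows that

$$\|e_0\|\le c\big(\|\kappa\dot g\|+h^2\|\dot g\|+h\|y_0-g_0\|_\Omega\big).\tag{A.1}$$

Testing $\dot g=\Delta_hg$ with $g$ gives

$$\sum_{m=1}^M\|g_m-g_{m-1}\|_\Omega^2+2\|\nabla g\|^2\le\|y_0\|_\Omega^2.$$

Hence $\|\kappa\dot g\|\le k^{1/2}\|y_0\|_\Omega$. By (3.2), also $h\|\dot g\|=h\|\Delta_hg\|\le c\|\nabla g\|\le c\|y_0\|_\Omega$. With (A.1) this proves the first claim.

Now let $y_0\in H^1_0(\Omega)$. By (3.3),

$$\|y_0-g_0\|_\Omega\le\|y_0-R_hy_0\|_\Omega\le ch\|\nabla y_0\|_\Omega.$$

Applying (3.2) to $g_0-R_hy_0$ then gives $\|\nabla g_0\|_\Omega\le c\|\nabla y_0\|_\Omega$. Testing $\dot g=\Delta_hg$ with $\dot g$ yields $2\|\dot g\|^2\le\|\nabla g_0\|_\Omega^2$, and (A.1) proves the second claim. ∎
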